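\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TCR}{T_{\mathrm{CR}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Noisy Online Signal Recovery:\\ The Statistical Cost of Scheduled Heavy Ball Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy ball momentum has been observed to speed up the online Kaczmarz method on exact, coherent measurements. We determine what this speedup costs when the measurements are noisy. Let $W$ be the second moment matrix of the normalized measurement vectors, let the normalized noise have variance $\sigma^2$, and let the initial error be isotropic with variance $\tau^2$. For every i.i.d.\ source, every predetermined schedule of relaxations in $[0,2]$ and momenta in $[0,1]$, and every predetermined average of the iterates, we prove that the mean squared error after $T$ measurements, along an eigenvector of $W$ with eigenvalue $\lambda$, is at least a constant times $\min\{\tau^2,\ \sigma^2/(\lambda T)+\sigma^2/(\lambda T)^2\}$. Such a schedule therefore loses in statistical efficiency any factor that it gains in speed. For measurements with i.i.d.\ $U[\varepsilon,1]$ entries, we find the sample complexity of the best such schedule up to absolute constants. Apart from a logarithmic factor, it is the geometric mean of the complexity of relaxed Kaczmarz and the statistical limit. On these sources the limit itself is reached, up to that logarithm, by a momentum-free method whose relaxation may exceed $2$.
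\end{abstract}

\section{Introduction}

\subsection{The Kaczmarz Method with Noise}

The Kaczmarz method \cite{kaczmarz} recovers a signal $x^\ast\in\R^n$ by projecting onto the solution hyperplane of one linear measurement at a time. It converges linearly when the measurements are exact and are drawn at random from a finite system \cite{sv} or from a general source \cite{cp}. It stores no past measurements, which makes it a natural method for streams.

We study a stream of noisy measurements
\[
y_t=\ip{\varphi_t}{x^\ast}+\norm{\varphi_t}\eta_t,\qquad t=1,2,\dots
\]
The pairs $(\varphi_t,\eta_t)$ are i.i.d., the nonzero vector $\varphi_t$ has law $\mathcal D$, and $\E[\eta_t\mid\varphi_t]=0$, $\E[\eta_t^2\mid\varphi_t]=\sigma^2$. (Our lower bounds need only that this conditional variance is at least $\sigma^2$, and our upper bounds that it is at most $\sigma^2$.) We write
\[
W=\E_{\mathcal D}\left[\frac{\varphi\varphi^\top}{\norm{\varphi}^2}\right],\qquad \mu=\sigma_{\min}(W),
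\]
and assume $\mu>0$ throughout.

Under noise the Kaczmarz iterates stall at a positive distance from $x^\ast$ \cite{needell}. The usual remedies are a decreasing relaxation parameter \cite{lz,mm} and averaging of the iterates \cite{pj}. Two scales then govern the error along an eigenvector of $W$ with eigenvalue $\lambda$. The first is statistical: for Gaussian noise, the Cram\'er--Rao bound after $T$ measurements is $\sigma^2/(\lambda T)$. The second is algorithmic: relaxed Kaczmarz needs about $1/\lambda$ steps to forget its starting point. When the measurements are coherent, that is, nearly parallel, all but one of the eigenvalues are tiny. The algorithmic scale can then be far longer than the statistics of the problem require.

\subsection{Heavy Ball Momentum}

Jarman, Yaniv and Needell \cite{jyn} added Polyak's heavy ball term \cite{polyak} to online Kaczmarz. They observed a clear speedup on coherent sources, notably vectors with i.i.d.\ $U[\varepsilon,1]$ entries. Following \cite{lr}, they proved linear convergence for exact measurements and small momentum, at a rate that does not improve on Kaczmarz. They asked how the momentum should depend on coherence and signal length, whether it should vary across iterations, and whether relaxation would let the method handle noise.

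Earlier theory suggests conflicting answers. Momentum accelerates on consistent systems when it is combined with minibatches \cite{bcw,gd}. With one sample per step and constant parameters, there are important models in which it gains essentially nothing \cite{knjk,pp,mmnk}, and for small steps it acts as a change of step size \cite{yys}. With constant parameters it also amplifies additive noise \cite{mrj}. However, if the covariance of the gradient noise is bounded by a fixed multiple of the Hessian, then a decaying step size gives heavy ball both an accelerated transient and a nearly optimal variance \cite{plwz}. Related benefits for averaged iterates under additive noise are shown in \cite{sddg}. A different momentum scheme achieves acceleration and optimal variance for streaming least squares \cite{jkkns}. One might therefore expect a well scheduled heavy ball Kaczmarz method to be both fast and statistically efficient.

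We prove that this fails on every source, for all predetermined schedules with relaxation in $[0,2]$ and momentum in $[0,1]$ (\cref{thm:lower}). We also show how much acceleration remains. For $U[\varepsilon,1]$ sources we obtain matching upper and lower bounds over this class of schedules, at every level of noise and coherence (\cref{thm:upper,thm:uniform}). To our knowledge, no earlier lower bound for stochastic heavy ball covers arbitrary sources together with arbitrary schedules in this range and iterate averaging.

\section{Proposed Methods \& a Coherent Example}

\Cref{alg:main} is the method of \cite{jyn} with relaxation, time-varying momentum and averaging. We call a schedule $(\alpha,\beta,\pi)$ \emph{admissible} if it is deterministic and
\[
\alpha_t\in[0,2],\qquad \beta_t\in[0,1],\qquad \pi_t\ge0,\qquad \textstyle\sum_{t=1}^{T+1}\pi_t=1 .
\]
It may depend on $\mathcal D$, $\sigma$, $T$ and the size of the initial error, but not on the measurements. It need not be monotone or smooth, so periodic parameters, scheduled restarts and tail averaging are all included.

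\begin{algorithm}
\caption{Scheduled Online Heavy Ball Kaczmarz}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{OHBK$(\alpha,\beta,\pi)$}{$x_0$, $\{(\varphi_t,y_t)\}_{t=1}^T$}
\State $x_1=x_0$
\For{$t=1,\dots,T$}
\State $x_{t+1}=x_t-\alpha_t\dfrac{\ip{\varphi_t}{x_t}-y_t}{\norm{\varphi_t}^2}\varphi_t+\beta_t(x_t-x_{t-1})$
\EndFor
\State \Return $\hat x=\sum_{t=1}^{T+1}\pi_tx_t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We compare it with two modifications.
\begin{itemize}
\item The \emph{look-ahead} method evaluates the residual at $x_t+\beta_t(x_t-x_{t-1})$ in place of $x_t$, as in Nesterov's method \cite{nesterov}.
\item The \emph{long-step} method has $\beta_t=0$ but allows $\alpha_t>2$, and follows each such step by an ordinary projection. Interleaving long and short steps to exploit separated scales is the idea of \cite{bsls}.
\end{itemize}
Both hold only one measurement at a time, unlike the two-subspace method for coherent systems \cite{nw}.

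\Cref{tab:main} shows how many measurements each method needs on the $U[\varepsilon,1]$ source to reduce the squared error from $R^2$ to $\delta$. Here
\[
\mu\asymp\frac{(1-\varepsilon)^2}{n},\qquad \TCR=\frac{n\sigma^2}{\mu\delta},\qquad \Lambda=\log\frac{R^2}{\delta},
\]
and $\asymp$ means equality up to absolute constant factors. Up to such a factor, $\TCR$ is the time at which the Cram\'er--Rao bound $\sigma^2\tr(W^{-1})/T$ reaches $\delta$. Since $n$ measurements are needed to determine the signal even without noise, we call $n+\TCR$ the \emph{statistical limit}. The entries of the table are proved in \cref{thm:uniform}; we report no numerical experiments.

\begin{table}[ht]
\centering
\caption{Measurements needed for i.i.d.\ $U[\varepsilon,1]$ entries, for $n\ge3$ and $\delta/R^2$ below an absolute constant}\label{tab:main}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
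Best admissible schedule without momentum & $\Theta\big(\TCR+\Lambda/\mu\big)$\\
Best admissible heavy ball schedule & $\Theta\big(\TCR+\sqrt{\TCR/\mu}+\Lambda\sqrt{n/\mu}\big)$\\
Look-ahead method & $O\big(\TCR+\Lambda(n+\mu^{-1/2})\big)$\\
Long-step method & $O\big(\TCR+\Lambda n\big)$\\
\hline
\end{tabular}
\end{table}

The cost of heavy ball momentum is the term $\sqrt{\TCR/\mu}$. For example, take $1-\varepsilon=n^{-1/2}$ and $\TCR=n^{3/2}$, and ignore $\Lambda$. Relaxed Kaczmarz needs about $n^2$ measurements. The statistical limit is $n^{3/2}$, and so is the complexity of heavy ball on exact data. Yet with noise the best admissible heavy ball schedule needs $n^{7/4}$.

Informally, the reason is as follows. Momentum $\beta=1-1/\gamma$ moves the slow directions $\gamma$ times faster. It also lets the error along the common direction of the measurements oscillate for about $\gamma$ steps, during which it accumulates variance $\gamma\sigma^2$. Averaging could remove this oscillation from the output. But the oscillation enters every residual, so the slow directions are estimated as if the noise variance were $\gamma\sigma^2$. Most of our work goes into showing that no admissible schedule avoids this effect.

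\section{Theoretical Results}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Our main result needs no assumption on the source beyond $\mu>0$.

\begin{theorem}[Lower bound for every source]\label{thm:lower}
Let $x^\ast$ be random, independent of the pairs $(\varphi_t,\eta_t)$, with $\E[(x_0-x^\ast)(x_0-x^\ast)^\top]=\tau^2I$. For every $T\ge1$, every admissible schedule, and every unit eigenvector $v_i$ of $W$ with eigenvalue $\lambda_i$, the output of \cref{alg:main} satisfies
\[
\E\ip{v_i}{\hat x-x^\ast}^2\ \ge\ c\,\min\left\{\tau^2,\ \frac{\sigma^2}{\lambda_iT}+\frac{\sigma^2}{(\lambda_iT)^2}\right\}.
\]
\end{theorem}

Suppose that a schedule reduces the error along $v_i$ by a large constant factor in $T=1/(\gamma\lambda_i)$ steps, which is $\gamma$ times faster than Kaczmarz. Then its error is at least $c(1+\gamma)$ times the Cram\'er--Rao bound.

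Minibatching does not help. If each step averages $b$ Kaczmarz directions and $\alpha_t\le2\min\{b,1/\sigma_{\max}(W)\}$, the same bound holds with $T$ replaced by the number of measurements $bT$. It also holds, in the same parameter range, for unnormalized stochastic gradient steps on data $\varphi_t\sim N(0,W)$ with $\tr W=1$ and $y_t=\ip{\varphi_t}{x^\ast}+\eta_t$. We verify both extensions after the proof.

The next result gives upper bounds for sources whose directions lie close to a line.

\begin{theorem}[Coherent sources]\label{thm:upper}
Let $n\ge2$, let $u$ be a unit eigenvector of $W$, and put $P=I-uu^\top$. Suppose that $\norm{P\varphi}\le\rho\norm{\varphi}$ almost surely. Let $\norm{x_0-x^\ast}\le R$ and $0<\delta\le R^2/2$, and set
\[
\nu=\frac{\rho^2}{\mu},\qquad \mu_2=\norm{PW},\qquad T_0=\frac{\nu\sigma^2}{\mu\delta},\qquad \Lambda=\log\frac{R^2}{\delta}.
\]
There are deterministic schedules, depending only on $\rho,\mu,\mu_2,\sigma,R,\delta$, whose last iterate has mean squared error at most $\delta$ after at most
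\begin{enumerate}
\item[(a)] $C\big(T_0+\sqrt{T_0/\mu}+\Lambda\sqrt{\nu/\mu}\big)$ steps of \cref{alg:main}, with admissible parameters;
\item[(b)] $C\big(T_0+\Lambda(\nu+\sqrt{\mu_2}/\mu)\big)$ steps of the look-ahead method, with admissible parameters;
\item[(c)] $C(T_0+\Lambda\nu)$ steps of the long-step method.
\end{enumerate}
\end{theorem}

For the synthetic sources of \cite{jyn}, part (a) cannot be improved. Let $T_{\mathrm{HB}}$ be the least $T$ for which some admissible schedule gives $\E\norm{\hat x-x^\ast}^2\le\delta$ whenever $\norm{x_0-x^\ast}\le R$. Define $T_{\mathrm{OK}}$ in the same way, with $\beta_t=0$ for all $t$.

\begin{theorem}[Sample complexity for uniform entries]\label{thm:uniform}
Let $\varphi$ have i.i.d.\ $U[\varepsilon,1]$ entries, where $0\le\varepsilon<1$ and $n\ge3$. Let $\sigma\ge0$ and $0<\delta\le cR^2$. Then $\mu\asymp(1-\varepsilon)^2/n$ and, with $\TCR=n\sigma^2/(\mu\delta)$,
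\[
T_{\mathrm{HB}}\asymp\TCR+\sqrt{\frac{\TCR}{\mu}}+\Lambda\sqrt{\frac n\mu},
\qquad
T_{\mathrm{OK}}\asymp\TCR+\frac{\Lambda}{\mu}.
\]
The look-ahead method needs at most $C(\TCR+\Lambda(n+\mu^{-1/2}))$ measurements, and the long-step method at most $C(\TCR+\Lambda n)$.
\end{theorem}

Since $n\le1/\mu$, it follows that $T_{\mathrm{HB}}$ equals $\sqrt{T_{\mathrm{OK}}\,(n+\TCR)}$ up to a factor $O(\Lambda)$. The schedule attaining this order is simple. While the mean squared error is about $\Delta$, it takes $\alpha=1$ and
\[
1-\beta\asymp\max\left\{1-\varepsilon,\ \sigma\sqrt{n/\Delta}\right\},
\]
provided that the right side is below a small constant. Otherwise it drops the momentum and uses relaxation alone. Without noise this momentum does not depend on $n$, which is consistent with the experiments in \cite{jyn}.

\section{Proofs of Main Results}

\subsection{A Representation of the Error}

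Dividing each measurement by $\norm{\varphi_t}$, we may assume that $\norm{\varphi_t}=1$. Put $e_t=x_t-x^\ast$ and $\Xi_t=W-\varphi_t\varphi_t^\top$. Then
\[
e_{t+1}=\big((1+\beta_t)I-\alpha_tW\big)e_t-\beta_te_{t-1}+\alpha_t\xi_t,\qquad \xi_t=\Xi_te_t+\eta_t\varphi_t,
\]
and the $\xi_t$ are martingale differences. Let $\Sigma_t=\E[e_te_t^\top]$ and $N_t=\E[\xi_t\xi_t^\top]$. By independence, and because $\varphi\varphi^\top$ is a projection,
\begin{equation}\label{eq:N}
N_t=\E[\Xi\,\Sigma_t\,\Xi]+\sigma^2W,\qquad \E[\Xi^2]=W-W^2 .
\end{equation}

For $\lambda\in[0,1]$, consider the scalar recurrence
\begin{equation}\label{eq:rec}
p_{t+1}=(1+\beta_t-\lambda\alpha_t)p_t-\beta_tp_{t-1}.
\end{equation}
Let $G_\lambda(t,s)$ be the value at time $t>s$ of the solution with $p_s=0$ and $p_{s+1}=1$, and let $G_\lambda(t,s)=0$ for $t\le s$. Set $\beta_{T+1}=0$ and $B(s,t)=\beta_{s+1}\cdots\beta_t$, with $B(s,s)=1$. For $s\le k\le t$,
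\begin{equation}\label{eq:G0}
G_0(t,s)=\sum_{j=s}^{t-1}B(s,j)=G_0(k,s)+B(s,k)G_0(t,k)\le t-s .
\end{equation}
If $p$ solves \eqref{eq:rec}, then $p-1$ solves it with the forcing term $-\lambda\alpha_t$. By superposition, for $s<t$,
\begin{equation}\label{eq:adj}
G_\lambda(t,s)=\beta_{s+1}G_\lambda(t,s+1)+1-\lambda\sum_{j>s}\alpha_jG_\lambda(t,j).
\end{equation}
For the same reason, the solution with $p_0=p_1=1$ is $1-\lambda\sum_s\alpha_sG_\lambda(t,s)$.

From now on, in the lower bounds, $\Sigma_0=\tau^2I$. Write $G_W$ for the polynomial $G_\lambda$ evaluated at $W$. Since $e_0,\xi_1,\xi_2,\dots$ are uncorrelated,
\begin{equation}\label{eq:Sigma}
\Sigma_t=\tau^2\Big(I-W\sum_s\alpha_sG_W(t,s)\Big)^2+\sum_s\alpha_s^2\,G_W(t,s)N_sG_W(t,s).
\end{equation}
Fix an eigenpair $(\lambda_i,v_i)$, and define $g_s=\sum_t\pi_tG_{\lambda_i}(t,s)$ and $w_s=\alpha_sg_s$. The error of the output along $v_i$ is
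\begin{equation}\label{eq:out}
\mathcal E:=\E\ip{v_i}{\hat x-x^\ast}^2=\tau^2\Big(1-\lambda_i\sum_{t=1}^Tw_t\Big)^2+\sum_{t=1}^Tw_t^2\,v_i^\top N_tv_i .
\end{equation}

If $\lambda_i\sum_t|w_t|<1/2$, then $\mathcal E\ge\tau^2/4$. Otherwise, let $t_0$ be the largest index with $\lambda_i\sum_{t\ge t_0}|w_t|\ge1/2$. Averaging \eqref{eq:adj} gives
\[
g_s=\beta_{s+1}g_{s+1}+\sum_{t>s}\pi_t-\lambda_i\sum_{j>s}w_j,\qquad g_{T+1}=0.
\]
Hence either $\mathcal E\ge\tau^2/4$, or
\begin{equation}\label{eq:alt}
\sum_{t=t_0}^T|w_t|\ge\frac1{2\lambda_i},\qquad |g_t-\beta_{t+1}g_{t+1}|\le2,\qquad |g_t|\le2(T+1-t)\qquad(t_0\le t\le T).
\end{equation}

\subsection{Two Deterministic Lemmas}

The next two lemmas show that large weights $w_t$ force a large variance in each direction, on average over the times that carry those weights. In both, $\alpha_t\in[0,2]$, $\beta_t\in[0,1]$ and $\lambda\in(0,1]$.

The first lemma treats a stretch with little damping. We view two solutions of \eqref{eq:rec} as a plane curve winding around the origin, and count its turns by the classical argument for Lyapunov's inequality \cite[Ch.~XI]{hartman}.

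\begin{lemma}\label{lem:spiral}
Let $J=[a,b]$ be an interval of at most $m$ integers, with $B(a,b)\ge1/2$ and $A:=\sum_{t\in J}\alpha_t\ge60$. Then
\[
\lambda\sum_{\substack{s,t\in J\\ s<t}}\alpha_s^2\alpha_t^2\,G_\lambda(t,s)^2\ \ge\ c\,\min\left\{\frac{A^3}{m},\ \lambda A^4\right\}.
\]
\end{lemma}

\begin{proof}
Write $B_t=B(a,t)\in[1/2,1]$ and $p\wedge p'=\det(p,p')$. Let $p_a,\dots,p_b\in\R^2$ solve \eqref{eq:rec} with $p_a\wedge p_{a+1}=1$. Then $p_t\wedge p_{t+1}=B_t$, and so $G_\lambda(t,s)=(p_s\wedge p_t)/B_s$. By the Cauchy--Binet formula, the left side of the claim is at least $\lambda D^2$, where
\[
D=\Big(\det\sum_{t\in J}\alpha_t^2p_tp_t^\top\Big)^{1/2}.
\]
If $s<t$ are successive indices with nonzero relaxation, then $G_\lambda(t,s)=G_0(t,s)\ge1$. Hence $D>0$. After applying a linear map of determinant one to all the $p_t$, we may assume that the matrix above equals $DI$. Then
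\begin{equation}\label{eq:D}
\sum_{t\in J}\alpha_t^2\norm{p_t}^2=2D .
\end{equation}

Let $p(X)$ be the piecewise linear curve that passes through $p_t$ at $X_t=\sum_{a\le j<t}B_j$. Its parameter interval has length at most $m$. Its velocities $q_t=(p_{t+1}-p_t)/B_t$ satisfy
\begin{equation}\label{eq:q}
p_t\wedge q_t=1,\qquad q_t-q_{t-1}=-\lambda\alpha_tp_t/B_t .
\end{equation}
Thus the polar angle of $p(X)$ is strictly increasing. Let $\theta_t$ be the angle swept up to $X_t$, and put $\Theta=\theta_b$.

\emph{Counting turns.} Consider a parameter interval of length $\ell$, starting at $X'$, over which the angle increases by exactly $\pi$. The function $p(X')\wedge p(X)$ vanishes at both ends and is positive in between. Let $Y$ be its maximum, and let $A'$ be the sum of the $\alpha_t$ at interior nodes. The slope of this function must drop by at least $2Y/\ell$. By \eqref{eq:q}, it drops by at most $2\lambda A'Y$. So $\sqrt{\lambda A'\ell}\ge1$. Summing over $\lfloor\Theta/\pi\rfloor$ consecutive such intervals and using Cauchy--Schwarz, we get
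\[
\Theta\le\pi\big(1+\sqrt{\lambda Am}\big).
\]

Group the indices of $J$ into sectors according to the value of $\lfloor2\theta_t/\pi\rfloor$. Call an index \emph{outer} if it is the first or last of its sector, and \emph{inner} otherwise. An angular range of length $2\pi$ contains at most $10$ outer indices.

\emph{Inner indices.} If $t$ is inner, then $\ip{p_{t-1}}{p_{t+1}}\ge0$, so \eqref{eq:rec} gives $\norm{p_{t+1}}\le\norm{p_{t+1}+\beta_tp_{t-1}}\le2\norm{p_t}$. Therefore
\[
\theta_{t+1}-\theta_t\ge\frac{p_t\wedge p_{t+1}}{\norm{p_t}\norm{p_{t+1}}}\ge\frac1{4\norm{p_t}^2}.
\]
By Cauchy--Schwarz and \eqref{eq:D}, the sum $A_{\mathrm{in}}$ of $\alpha_t$ over the inner indices satisfies
\begin{equation}\label{eq:in}
A_{\mathrm{in}}^2\le8D\Theta\le8\pi D\big(1+\sqrt{\lambda Am}\big).
\end{equation}

\emph{Outer indices.} Let $\mathcal O$ be the set of outer indices with $\theta_t\le\Theta-2\pi$, and let $t\in\mathcal O$. The function $\ip{q_t}{p(X)}$ vanishes twice during the full turn that follows $X_t$. Hence $\ip{q_t}{q_s}\le0$ for some $s>t$ with $\theta_s\le\theta_t+2\pi$. By \eqref{eq:q},
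\[
\frac1{\norm{p_t}}\le\norm{q_t}\le\norm{q_t-q_s}\le2\lambda\sum_{t<j\le s}\alpha_j\norm{p_j}.
\]
Each $j$ occurs in this sum for at most $10$ values of $t$. By \eqref{eq:D}, it follows that $\sum_{t\in\mathcal O}1/\norm{p_t}\le20\lambda\sqrt{2mD}$. Put $A_{\mathrm{out}}=\sum_{t\in\mathcal O}\alpha_t$. H\"older's inequality and $\alpha_t\le2$ give
\begin{equation}\label{eq:outer}
A_{\mathrm{out}}^3\le\Big(\sum_{t\in\mathcal O}\alpha_t^3\norm{p_t}^2\Big)\Big(\sum_{t\in\mathcal O}\frac1{\norm{p_t}}\Big)^2\le3200\,\lambda^2mD^2 .
\end{equation}

The remaining outer indices contribute at most $20\le A/3$ to $A$. So $A_{\mathrm{in}}\ge A/3$ or $A_{\mathrm{out}}\ge A/3$. In the first case \eqref{eq:in} gives $\lambda D^2\ge c\lambda A^4/(1+\lambda Am)$. In the second, \eqref{eq:outer} and $\lambda\le1$ give $\lambda D^2\ge cA^3/m$.
\end{proof}

The second lemma allows arbitrary damping. For an interval of integers $\mathcal I$, define
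\[
H_t^{\mathcal I}(\lambda)=\lambda\sum_{s\in\mathcal I}\alpha_s^2\,G_\lambda(t,s)^2 .
\]
This is the variance at time $t$, in a direction with eigenvalue $\lambda$, that is caused directly by unit measurement noise during $\mathcal I$.

\begin{lemma}\label{lem:heat}
There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal I$ be an interval of at most $L$ integers. Let the numbers $(g_t)_{t\in\mathcal I}$ satisfy $|g_t|\le2L$, and $|g_t-\beta_{t+1}g_{t+1}|\le2$ whenever $t,t+1\in\mathcal I$. Put $w_t=\alpha_tg_t$ and $M=\sum_{t\in\mathcal I}|w_t|$. If $M\ge C_0L$, then
\[
\sum_{t\in\mathcal I}w_t^2\,H_t^{\mathcal I}(\lambda)\ \ge\ c\,\min\{1,\lambda M\}\,\frac{M^3}{L^2}.
\]
\end{lemma}

\begin{proof}
Write $H_t=H_t^{\mathcal I}(\lambda)$, $\gamma=M/L$ and $f=\min\{1,\lambda M\}$. The \emph{mass} of a set of indices is the sum of $|w_t|$ over it. We must show that $\sum_tw_t^2H_t\ge cf\gamma^2M$. Iterating the hypothesis gives
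\begin{equation}\label{eq:lip}
|g_s-B(s,t)g_t|\le2G_0(t,s)\qquad(s\le t).
\end{equation}

\emph{Step 1: windows.} Let $t_1=\max\mathcal I$. Given $t_j$, let $t_{j+1}$ be the largest $s<t_j$ in $\mathcal I$ with $|g_s|<4G_0(t_j,s)$, and put $J_j=(t_{j+1},t_j]$. If there is no such $s$, let $J_j$ be all that remains of $\mathcal I$, and stop. Let $M_j$ be the mass of the window $J_j$, and let $m_j=|g_{t_j}|$.

We have $m_1\le2L$, and $m_{j+1}\le4(t_j-t_{j+1})$ by \eqref{eq:G0}. Thus $\sum_jm_j\le6L$. From the definition of the windows, \eqref{eq:lip} and \eqref{eq:G0},
\begin{align}
4G_0(t_j,s)\le|g_s|,\qquad \tfrac23B(s,t_j)m_j\le|g_s|&\le2B(s,t_j)m_j &&(s\in J_j),\label{eq:inside}\\
|g_s|&\le4G_0(t_j,s) &&(s\le t_{j+1}).\label{eq:before}
\end{align}

\emph{Step 2: one window.} We claim that if $M_j>480\,m_j$, then
\begin{equation}\label{eq:window}
\sum_{t\in J_j}w_t^2H_t\ge c\,\min\{1,\lambda M_j\}\,\frac{M_j^3}{m_j^2}.
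\end{equation}
For $k\ge0$, let $K_k$ be the interval of those $s\in J_j$ with $2^{-k-1}<B(s,t_j)\le2^{-k}$. By \eqref{eq:inside}, $m_j>0$ and these intervals carry all the mass of $J_j$. Since $\sum_k2^{-k/2}<4$, some $K_k=[a,b]$ has mass at least $2^{-k/2}M_j/4$. On this interval,
\[
B(a,b)\ge\tfrac12,\qquad \tfrac13\,2^{-k}m_j\le|g_s|\le2^{1-k}m_j .
\]
Therefore $A=\sum_{s\in K_k}\alpha_s\ge2^{k/2}M_j/(8m_j)\ge60$, and in particular $b>a$. Moreover,
\[
\tfrac12(b-a)\le G_0(b,a)\le G_0(t_j,a)\le\tfrac14|g_a|\le2^{-k-1}m_j,
\]
so $K_k$ has at most $2^{1-k}m_j$ elements. By Lemma~\ref{lem:spiral}, the left side of \eqref{eq:window} is at least
\[
c\,4^{-k}m_j^2\,\min\{2^kA^3/m_j,\ \lambda A^4\}.
\]
Inserting the lower bound on $A$ proves \eqref{eq:window}.

\emph{Step 3: classifying the mass.} Take $C_0=24\cdot480$. Call a window \emph{sparse} if $M_j\le\gamma m_j/24$. The sparse windows have total mass at most $M/4$. Call any other window \emph{heavy} if $\lambda M_j\ge f/80$, and \emph{light} otherwise. By \eqref{eq:window}, each heavy window contributes at least $cf\gamma^2M_j$. So we are done if the heavy windows have total mass at least $M/4$.

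Call an index \emph{hot} if $H_t>f\gamma/80^2$, and \emph{cold} otherwise. If the hot indices have mass at least $M/4$, then Cauchy--Schwarz gives $\sum_tw_t^2H_t\ge cf\gamma M^2/L$, and we are again done. It therefore suffices to show that the cold indices in light windows have mass at most $M/4$.

\emph{Step 4: cold indices.} Cut the real interval spanned by $\mathcal I$ into $\lceil\lambda M\rceil$ equal cells. There are at most $2\lambda M/f$ cells, each of length at most $f/(\lambda\gamma)$. Fix a cell that contains a cold index. Let $t$ be its last cold index, and let $U$ be the set of earlier indices in the cell. By Cauchy--Schwarz,
\[
\lambda\sum_{s\in U}\alpha_s|G_\lambda(t,s)|\le\sqrt{\lambda|U|H_t}\le\frac f{80}.
\]
Hence \eqref{eq:adj} gives $G_\lambda(t,s)\ge\beta_{s+1}G_\lambda(t,s+1)+\frac12$ for $s\in U$. By downward induction, $G_\lambda(t,s)\ge\frac12G_0(t,s)$ on $U$, and so
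\[
\sum_{s\in U}\alpha_sG_0(t,s)\le\frac f{40\lambda}.
\]
Suppose that $t\in J_j$. By \eqref{eq:before}, every $s\in U$ outside $J_j\cup J_{j+1}$ satisfies $|g_s|\le4G_0(t_{j+1},s)\le4G_0(t,s)$. These indices thus have mass at most $f/(10\lambda)$. Each of $J_j$ and $J_{j+1}$, if light, has mass at most $f/(80\lambda)$. So the cold indices of this cell that lie in light windows have mass at most $f/(8\lambda)$. Summing over the cells gives at most $M/4$.
\end{proof}

\subsection{Proof of \cref{thm:lower}}

We may assume that \eqref{eq:alt} holds. Then $\sum_tw_t^2\ge1/(4\lambda_i^2T)$, so \eqref{eq:N} and \eqref{eq:out} give
\[
\mathcal E\ge\frac{\sigma^2}{4\lambda_iT}.
\]
This proves the theorem if $\lambda_iT\ge1/(2C_0)$ or if $\sigma^2/(\lambda_iT)\ge\tau^2$. Assume that neither holds. We claim that
\begin{equation}\label{eq:hot}
\sum_{t=1}^Tw_t^2\,\Sigma_t\succeq\frac{c\,\sigma^2}{\lambda_i^3T^2}\,I .
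\end{equation}
Inserting $N_s\succeq\sigma^2W$ in \eqref{eq:Sigma} gives $\Sigma_t\succeq V_t(W)$, where
\[
V_t(\lambda)=\tau^2\big(1-k_t(\lambda)\big)^2+\sigma^2H_t^{[1,T]}(\lambda),\qquad k_t(\lambda)=\lambda\sum_s\alpha_sG_\lambda(t,s).
\]
It is enough to bound $\sum_tw_t^2V_t(\lambda)$ from below for each eigenvalue $\lambda$ of $W$.

If $\lambda\ge\lambda_i$, apply Lemma~\ref{lem:heat} with $\mathcal I=[t_0,T]$ and $L=T$. Here $M\ge1/(2\lambda_i)\ge C_0T$ and $\lambda M\ge1/2$, so the lemma gives the required bound.

If $\lambda<\lambda_i$, use $k_t(\lambda)^2\le\lambda TH_t^{[1,T]}(\lambda)$. Separating the cases $k_t\le1/2$ and $k_t>1/2$, we get
\[
V_t(\lambda)\ge\frac14\min\Big\{\tau^2,\frac{\sigma^2}{\lambda T}\Big\}\ge\frac{\sigma^2}{4\lambda_iT}.
\]
Multiplying by $w_t^2$ and summing completes the proof of \eqref{eq:hot}.

Finally, \eqref{eq:out}, \eqref{eq:N} and \eqref{eq:hot} give
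\[
\mathcal E\ge\E\Big[(\Xi v_i)^\top\Big(\sum_tw_t^2\Sigma_t\Big)(\Xi v_i)\Big]\ge\frac{c\,\sigma^2}{\lambda_i^3T^2}\,\lambda_i(1-\lambda_i).
\]
Since $\lambda_i\le1/2$, the theorem follows. \qed

\smallskip
\emph{The two extensions.} With batches of size $b$, the formula for $N_t$ in \eqref{eq:N} is divided by $b$. Put $b'=\min\{b,1/\sigma_{\max}(W)\}$ and apply Lemma~\ref{lem:heat} to $\alpha_t/b'$ and $b'\lambda$. This leaves $G_\lambda$ and the conclusion of the lemma unchanged, and the hypothesis becomes $M\ge C_0b'L$. The proof above now gives $\mathcal E\ge\sigma^2/(4\lambda_ibT)$. If $\lambda_ibT<1/(2C_0)$ and $\sigma^2/(\lambda_ibT)<\tau^2$, it gives \eqref{eq:hot} with $\sigma^2/b$ in place of $\sigma^2$, and hence $\mathcal E\ge c\sigma^2/(\lambda_ibT)^2$. For Gaussian data with $\tr W=1$, the only change is that $\E[\Xi^2]=W+W^2$, which is larger than in \eqref{eq:N}.

\subsection{Proof of \cref{thm:upper}}

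We run each method in stages with constant parameters, as is common in stochastic optimization \cite{afgo}. A \emph{projection} is a step with $\alpha_t=1$ and $\beta_t=0$. Fix $\gamma\ge4$ and put $\beta=1-1/\gamma$. A \emph{stage} consists of a projection, a core, and another projection. In the three parts of the theorem, the core is
\begin{enumerate}
\item[(a)] $k$ heavy ball steps with relaxation $1$ and momentum $\beta$;
\item[(b)] $k$ look-ahead steps with relaxation $1$ and momentum $\beta$;
\item[(c)] $k$ pairs of momentum-free steps, with relaxations $\gamma$ and $1$.
\end{enumerate}
In (a) and (b) the core starts from rest, which means that its first step has momentum $0$. Put $\chi=\gamma$ in case (a), and $\chi=2$ in cases (b) and (c). Since $\tr(PW)\le\rho^2$, we have $\mu\le\mu_2\le\rho^2$ and $\nu\ge n-1$.

\begin{lemma}\label{lem:stage}
There is an absolute constant $c_1>0$ with the following property. Suppose that $\chi\gamma\rho^2\le c_1$, and in case (b) also that $\gamma^2\mu_2\le c_1$. Then the errors before and after a stage satisfy
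\[
\E\norm{e_{\mathrm{out}}}^2\le Ce^{-c\gamma\mu k}\,\E\norm{e_{\mathrm{in}}}^2+C\chi\gamma\nu\sigma^2 .
\]
\end{lemma}

\begin{proof}
Write an error vector as $e=au+h$ with $h=Pe$, and let $Q(h)=h^\top Wh$. For a fresh measurement, the residual $r=\ip{\varphi}{e}-\eta$ satisfies
\begin{equation}\label{eq:basic}
\E r^2\le a^2+Q(h)+\sigma^2,\qquad \E[rP\varphi]=Wh,\qquad \E\big(a-r\ip{u}{\varphi}\big)^2\le2\rho^4a^2+2Q(h)+\sigma^2 .
\end{equation}
The last bound holds because $a-r\ip u\varphi=\norm{P\varphi}^2a-\ip u\varphi(\ip\varphi h-\eta)$. Superscripts $-$ and $+$ will mark the previous and next iterates, and one-step expectations are conditional on the past.

Put $K=24\chi\gamma^2\rho^2$, so that $K\le24c_1\gamma$. In each case we construct a quantity $\mathcal L$ that satisfies
\begin{equation}\label{eq:drift}
\E\mathcal L^{\mathrm{new}}\le(1-c\gamma\mu)\mathcal L+3K\sigma^2
\end{equation}
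over one step of the core, or over one pair of steps in case (c).

\emph{Cases (a) and (b).} Let $\bar e=\bar au+\bar h$ be the point at which $r$ is evaluated. It is $e$ in case (a) and $e+\beta(e-e^-)$ in case (b). In both cases $e^+=e+\beta(e-e^-)-r\varphi$ and $\gamma^2\mu_2\le c_1$. Let $\lambda_u=u^\top Wu\ge1-\rho^2$, and define
\[
F=\begin{cases}a^2-(1+\beta-\lambda_u)\,aa^-+\beta(a^-)^2&\text{in case (a)},\\ 2a^2+(a^-)^2&\text{in case (b)}.\end{cases}
\]
We have $\max\{a^2,\bar a^2\}\le3F$. In case (a) this follows from $\beta\ge3/4$ and $0\le1+\beta-\lambda_u\le5/4$.

In case (a), direct expansion gives $\E F^+=\beta F+\operatorname{Var}(r\ip u\varphi)$. In case (b), $a^+=\bar a-r\ip u\varphi$. By \eqref{eq:basic}, in both cases
\begin{equation}\label{eq:F}
\E F^+\le\big(1-1/\chi+12\rho^4\big)F+4Q(\bar h)+2\sigma^2 .
\end{equation}

For the other directions, let $d=h-h^-$ and use the standard auxiliary variable $z=h+(\gamma-1)d$ (see \cite{sgd}). Then $d^+=\beta d-rP\varphi$ and $z^+=z-\gamma rP\varphi$. So $S=\norm z^2+\gamma^2\norm d^2$ satisfies
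\[
\E S^+\le S-(2\gamma-1)\norm d^2-2\gamma\ip{h+2(\gamma-1)d}{W\bar h}+2\gamma^2\rho^2\,\E r^2 .
\]
The vector $h+2(\gamma-1)d$ is within $2\gamma\norm d$ of $\bar h$, and $\|W\bar h\|^2\le\mu_2Q(\bar h)$. Taking $c_1\le1/16$, we obtain
\begin{equation}\label{eq:S}
\E S^+\le S-\gamma\norm d^2-\tfrac32\gamma Q(\bar h)+2\gamma^2\rho^2\big(3F+Q(\bar h)+\sigma^2\big).
\end{equation}
Let $\mathcal L=S+KF$. For small $c_1$, \eqref{eq:F} and \eqref{eq:S} give
\[
\E\mathcal L^+\le\mathcal L-\gamma\big(\norm d^2+Q(\bar h)\big)-\frac{KF}{2\chi}+3K\sigma^2 .
\]
Since $\gamma^2\mu\le1$, we have $\mu S\le C(\norm d^2+Q(\bar h))$ and $1/\chi\ge\gamma\mu$. This proves \eqref{eq:drift}.

\emph{Case (c).} Let $Z=a^2+Q(h)+\sigma^2$. By \eqref{eq:basic}, the long step gives
\[
\E(a^+)^2\le3\gamma^2Z,\qquad \E Q(h^+)\le2Q(h)+2\gamma^2\rho^4Z,\qquad \E\norm{h^+}^2\le\norm h^2-2\gamma Q(h)+\gamma^2\rho^2Z .
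\]
Applying \eqref{eq:basic} to the projection that follows, we get, for small $c_1$,
\begin{align*}
\E\norm{h^{++}}^2&\le\norm h^2-2\gamma Q(h)+5\gamma^2\rho^2Z,\\
\E(a^{++})^2&\le10\gamma^2\rho^4Z+4Q(h)+\sigma^2\le\tfrac14a^2+5Q(h)+2\sigma^2 .
\end{align*}
So $\mathcal L=\norm h^2+Ka^2$ satisfies $\E\mathcal L^{++}\le\norm h^2-\gamma Q(h)+\frac12Ka^2+3K\sigma^2$. Since $\gamma\mu\le c_1$, this proves \eqref{eq:drift}.

\emph{The two projections.} After the opening projection,
\[
\E\norm h^2\le\E\norm{e_{\mathrm{in}}}^2+\sigma^2,\qquad \E a^2\le2\rho^2\,\E\norm{e_{\mathrm{in}}}^2+\sigma^2 .
\]
At the start of the core we have $\mathcal L\le\norm h^2+3Ka^2$. Since $K\rho^2\le C$, it follows that $\E\mathcal L\le C\,\E\norm{e_{\mathrm{in}}}^2+C(1+K)\sigma^2$ there. Because $\norm{(I-\varphi\varphi^\top)u}\le\rho$, the closing projection gives
\[
\E\norm{e_{\mathrm{out}}}^2\le\E\big[2\rho^2a^2+2\norm h^2\big]+\sigma^2\le C\,\E\mathcal L+\sigma^2,
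\]
with $a$, $h$ and $\mathcal L$ taken at the end of the core. Now iterate \eqref{eq:drift}. The accumulated noise is at most a constant times $K\sigma^2/(\gamma\mu)=24\chi\gamma\nu\sigma^2$, which also dominates $(1+K)\sigma^2$.
\end{proof}

For $0<\gamma<4$, let a stage consist instead of $k$ momentum-free steps with $\alpha=\gamma/4$. The error is then the sum of two uncorrelated parts. The mean square of the noiseless part contracts by a factor $1-\alpha\mu$ or better at each step. The second moment matrix of the other part starts at $0$ and evolves by the monotone map
\[
\Sigma\mapsto\E\big[(I-\alpha\varphi\varphi^\top)\Sigma(I-\alpha\varphi\varphi^\top)\big]+\alpha^2\sigma^2W .
\]
This map sends $\alpha\sigma^2I$ to $\alpha\sigma^2I-\alpha^2(1-\alpha)\sigma^2W$, so the matrix stays below $\alpha\sigma^2I$. As $n\le2\nu$, the conclusion of Lemma~\ref{lem:stage} holds for such stages with $\chi=1$.

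Given a bound $\Delta$ on the current mean squared error, choose $\gamma$ by
\[
\frac1\gamma=C_1\left(\frac{\nu\sigma^2}{\Delta}+\zeta\right),\qquad
\zeta=\begin{cases}\rho+\sqrt{\nu\sigma^2/\Delta}&\text{in case (a)},\\ \rho^2+\sqrt{\mu_2}&\text{in case (b)},\\ \rho^2&\text{in case (c)}.\end{cases}
\]
If $C_1$ is a large enough constant, the hypotheses of Lemma~\ref{lem:stage} hold whenever $\gamma\ge4$. For every $\gamma$, the noise term is at most $\Delta/4$ and $\gamma\mu\le1$. So a stage of at most $C/(\gamma\mu)$ steps halves $\Delta$. Summing these lengths over those $\Delta=R^2,R^2/2,\dots$ that exceed $\delta$ gives the three bounds. \qed

\smallskip
The choice $\zeta=1$ shows in the same way that $C(T_0+\Lambda/\mu)$ admissible steps suffice without momentum.

\subsection{Proof of \cref{thm:uniform}}

\emph{The source.} Let $u=n^{-1/2}(1,\dots,1)^\top$ and $P=I-uu^\top$. The matrix $W$ is invariant under permutations of the coordinates and has nonnegative entries. Hence $W=\lambda_uuu^\top+\mu P$ with $\lambda_u\ge\mu$.

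Let $X$ be the measurement vector before normalization, let $\bar X$ be its mean entry, and put $\psi=\norm{PX}^2/\norm X^2$. Since $0\le X_j-\varepsilon\le(1-\varepsilon)X_j$, we have $\psi\le(1-\varepsilon)^2$. Since $\norm X^2\le n$, we have $\psi(1-\psi)\ge\norm{PX}^2\bar X^2/n$. The reflection $X_j\mapsto1+\varepsilon-X_j$ of all the entries preserves $\norm{PX}$ and the law of $X$, so $\E[\bar X\mid\norm{PX}]\ge1/2$. Also $\E\norm{PX}^2=(n-1)(1-\varepsilon)^2/12$. Therefore
\begin{equation}\label{eq:psi}
\frac{(1-\varepsilon)^2}{72}\le\E[\psi(1-\psi)]\le\E\psi=(n-1)\mu\le(1-\varepsilon)^2 .
\end{equation}
Thus \cref{thm:upper} applies with $\rho=1-\varepsilon$, $\nu\le72n$ and $\mu_2=\mu$. Together with the remark after its proof, this gives all the upper bounds.

The matrix $\E[\Xi P\Xi]=\E[\psi\,\varphi\varphi^\top]-\mu^2P$ is also permutation invariant. Its eigenvalue on $u$ is $\E[\psi(1-\psi)]$, and its eigenvalue on $u^\perp$ is $\E[\psi^2]/(n-1)-\mu^2\ge(n-2)\mu^2$. By \eqref{eq:psi},
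\begin{equation}\label{eq:kappa}
\E[\Xi P\Xi]\succeq\kappa W,\qquad \kappa=(n-1)\mu/72 .
\end{equation}

\emph{The noise terms.} Let $x^\ast-x_0$ be uniform on the sphere of radius $R$, so that $\tau^2=R^2/n$. Sum \cref{thm:lower} over an orthonormal basis of $u^\perp$. If $\delta/R^2$ is below a small constant, an error of at most $\delta$ requires
\[
\frac{n\sigma^2}{\mu T}+\frac{n\sigma^2}{(\mu T)^2}\le C\delta .
\]
That is, $T\ge c(\TCR+\sqrt{\TCR/\mu})$.

\emph{The logarithmic term without momentum.} If $\beta_t=0$ for all $t$, the first term of \eqref{eq:out} for $\lambda_i=\mu$ is at least $\tau^2(1-2\mu)^{2T}$. Since $\mu\le1/3$, this is at least $\tau^2e^{-8\mu T}$. Hence $T_{\mathrm{OK}}\ge c\Lambda/\mu$.

\emph{The logarithmic term with momentum.} Here the remaining error plays the role of noise. Put $\omega=C_2\mu/\sqrt\kappa$, where $C_2$ is a large constant. We show by induction on $T$ that, for every admissible schedule and every unit vector $v\perp u$,
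\begin{equation}\label{eq:ind}
\mathcal E=\E\ip v{\hat x-x^\ast}^2\ge\tfrac14\tau^2e^{-\omega T}.
\end{equation}
The case $T=0$ is clear. Let $T\ge1$. By \eqref{eq:N} and \eqref{eq:Sigma}, each $\Sigma_t$ is permutation invariant, so it is a combination of $uu^\top$ and $P$. The iterate $x_t$ is an admissible output after $t-1$ steps. So the induction hypothesis and \eqref{eq:kappa} give
\[
\Sigma_t\succeq\tfrac14\tau^2e^{-\omega(t-1)}P,\qquad N_t\succeq\tfrac14\kappa\tau^2e^{-\omega(t-1)}W\qquad(1\le t\le T).
\]

We may assume that \eqref{eq:alt} holds with $\lambda_i=\mu$. Let $\ell=\lceil1/\omega\rceil$, and split $[t_0,T]$ into the intervals
\[
\mathcal I_k=\{t\ge t_0:\ T-k\ell<t\le T-(k-1)\ell\},\qquad k\ge1 .
\]
Since $\sum_kk^{-2}<2$, some $\mathcal I_k$ has mass $M\ge1/(4\mu k^2)$. Put $L=k\ell$. On $\mathcal I_k$ we have $|g_t|\le2L$ and $N_t\succeq\tilde\sigma^2W$, where
\[
\tilde\sigma^2=\tfrac14\kappa\tau^2e^{-\omega T}e^{\omega+k-1}.
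\]
If $M<C_0L$, then \eqref{eq:out} gives $\mathcal E\ge\tilde\sigma^2\mu M^2/L\ge\tilde\sigma^2\mu M^3/(C_0L^2)$. If $M\ge C_0L$, then \eqref{eq:Sigma} and Lemma~\ref{lem:heat}, applied to both eigenvalues of $W$, give
\[
\sum_{t\in\mathcal I_k}w_t^2\Sigma_t\succeq c\,\tilde\sigma^2\min\{1,\mu M\}\frac{M^3}{L^2}\,I .
\]
We insert this in \eqref{eq:out} as in the proof of \cref{thm:lower}. In both cases,
\[
\mathcal E\ge c\,\tilde\sigma^2\mu\min\{1,\mu M\}\frac{M^3}{L^2}\ge\frac{c\,\tilde\sigma^2}{\mu^2k^{10}\ell^2}\ge\frac{c\,\kappa\omega^2}{\mu^2}\cdot\tfrac14\tau^2e^{-\omega T}.
\]
The last step uses $e^k\ge ck^{10}$ and $e^\omega/\ell^2\ge e^\omega\omega^2/(1+\omega)^2\ge\omega^2/2$. The constant $c$ does not depend on $C_2$, and $\kappa\omega^2/\mu^2=C_2^2$. So a large enough $C_2$ closes the induction.

Summing \eqref{eq:ind} over an orthonormal basis of $u^\perp$ gives $\delta\ge\frac16R^2e^{-\omega T}$. Since $\omega\asymp\sqrt{\mu/n}$, we conclude that $T_{\mathrm{HB}}\ge c\Lambda\sqrt{n/\mu}$. \qed

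\section{Conclusion and Future Directions}

Relaxation does allow heavy ball Kaczmarz to handle noise, and on coherent sources momentum can still save a large factor. But with a predetermined schedule in the usual parameter range, on any source, a gain in speed brings a proportional loss of statistical efficiency. For $U[\varepsilon,1]$ measurements, this trade-off places the best heavy ball schedule at the geometric mean of relaxed Kaczmarz and the statistical limit, up to a logarithmic factor. On these sources the extra term $\sqrt{\TCR/\mu}$ disappears if the residual is evaluated after the momentum step, or if long steps are allowed.

Several questions remain. Our lower bounds do not cover parameters chosen from the data, as in adaptive restarts or ADAM. We have not tried to optimize constants, and the best coefficient of $\sigma^2/(\lambda T)^2$ is unknown. Finally, our upper bounds match \cref{thm:lower} for sources with one dominant direction and comparable remaining eigenvalues. It would be interesting to determine the complexity of the best schedule for sources with several dominant directions or many scales.

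\end{document}
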